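# Beyond the Merging Degree: The Limits of Mistake Bounds for Exploring an Unknown Graph

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cesa-Bianchi, Gentile and Vitale showed that the binary labels of an unknown graph can be predicted, by adaptive exploration, with a number of mistakes bounded by the merging degree. We ask how much can be gained by changing the measure of regularity. We consider all *monotone* measures: those that, like the merging degree and the cutsize, do not increase when a cut edge is deleted, an edge inside a cluster is subdivided, or a leaf is added to a cluster. We introduce the flooding number $f$ and prove that every monotone mistake bound, for any algorithm, is at least $f/9$ on every connected graph with nonconstant binary labels. A simple deterministic strategy makes at most $5f^2$ mistakes. Its mistakes are thus at most quadratic in every attainable monotone bound, whereas the merging degree can equal the number of vertices when $f\le 4$. A planar construction shows that no algorithm, even a randomized one, avoids this quadratic loss. For every even $\tau$, the best competitive ratio against attainable monotone bounds, on graphs whose cut has vertex cover number $\tau$, is exactly $\tau$.

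*Keywords:* online learning, graph prediction, graph exploration, instance optimality

## 1. Introduction

Mistake bounds for graph prediction are stated in terms of some measure of regularity of the labeling. Cesa-Bianchi, Gentile and Vitale [3] studied a setting in which the graph is discovered along with the labels. At each step the learner picks a visited vertex, an adversary returns an unvisited neighbor of it, and the learner predicts the label of that neighbor. One may think of an advertiser who reaches new customers only through referrals, and must decide whom to ask next.

For binary labels, the algorithm CGA of [3] makes at most $\delta$ mistakes, where $\delta$ is the *merging degree*. The same paper shows that, on any $n$-vertex graph and for any $K<n$, an adversary can force $K$ mistakes from a deterministic learner using some labeling with $\delta\le 2K$. This settles the worst case among labelings of a given merging degree. It does not say whether a particular labeling with large merging degree is hard, and so it leaves room for much better measures. In this paper we determine how much room there is.

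Some restriction on measures is needed, since an algorithm can be tailored to a single input. We require that a measure not increase when we delete a cut edge, subdivide an edge inside a cluster, or add a leaf to a cluster. None of these operations creates a new contact between the two labels. We call such measures *monotone*. For a labeled graph $G$, let $M(G)$ be the infimum of $\mu(G)$ over all monotone measures $\mu$ that bound the expected mistakes of some algorithm. Both the measure and the algorithm may be chosen with $G$ in mind.

Our results concern nonconstant binary labelings and the zero-one loss. They involve a new combinatorial quantity, the *flooding number* $f$, and the size $\tau\le f$ of a smallest vertex cover of the cut edges.

- A parameter-free deterministic algorithm makes at most $\tau(f+3\tau+1)$ mistakes (Theorem 1). There are $n$-vertex graphs with two clusters on which this is at most $22$, while $\delta=n$.
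- On every labeled graph, $M\ge f/9$ (Theorem 2). Our algorithm makes at most $\tau M+6\tau^2\le 100M^2$ mistakes (Corollary 1).
- For every even $\tau$, no algorithm can lower the coefficient $\tau$ of $M$, whatever additive function of $\tau$ is allowed. No algorithm can replace $M^2$ by $o(M^2)$. Both statements hold for randomized algorithms on planar graphs (Theorem 3).

So the merging degree can be improved by an unbounded amount, and no monotone bound can go below a constant times the square root of ours. Moreover, no attainable monotone bound is within a constant factor of all the others.

Section 2 recalls the protocol, and Section 3 defines $M$ and $f$. The algorithm is described in Section 4. Section 5 proves the upper and lower bounds, Section 6 discusses the implementation, and Section 7 lists open questions.

### 1.1. Related work

The closest work is [3], from which we take the protocol, the merging degree, and the view of a run as a spanning tree. Sokolov et al. [9] study self-directed prediction on a known graph. They bound the mistakes by one plus the number of vertices incident to cut edges, and they adapt the lower bound of [3]. In both papers this lower bound chooses the labeling, whereas Theorem 2 applies to every given labeling.

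Our benchmark follows the idea of instance optimality of Fagin, Lotem and Naor [5], in the form where the competitor knows the input up to a family of transformations [1, 2]. Bounds that depend on lengths inside clusters, such as the resistance-weighted cutsize used for known graphs [4], are not monotone in our sense and are not covered by our lower bounds.

The flooding sequences defined below are a graph analogue of decision lists [8]. Our algorithm resembles the online learning method for such lists in which a rule is demoted whenever it errs [6]. Theorem 3 hides one short list among several long ones, a familiar device in dovetailing [7] and in bandits under attack [10]. Here we must also let a competitor locate the short list, in every variant of the graph and against every adversary.

## 2. The exploration/prediction protocol

A *labeled graph* $G$ is a finite, simple, connected graph with a label $y_v\in\{-1,+1\}$ on each vertex. We always assume that both labels occur. The labeled graph is fixed before the run begins.

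The algorithm receives a start vertex $i_0$ and its label. Let $V_t=\{i_0,\dots,i_t\}$ be the set of vertices visited after $t$ steps. The *frontier* is the set of visited vertices that have an unvisited neighbor. Until all vertices are visited, step $t=1,2,\dots$ proceeds as follows.

1. The algorithm is told the current frontier and selects a vertex $q_t$ in it.
2. The adversary presents an unvisited neighbor $i_t$ of $q_t$.
3. The edges between $i_t$ and $V_{t-1}$ are revealed.
4. The algorithm predicts the label of $i_t$, and then observes it.

The algorithm receives no other information. In particular, it knows vertices only by their order of appearance, and it is not told their number. Both players may randomize. We write $m$ for the number of mistakes. The edges $(q_t,i_t)$ form a spanning tree of $G$.

## 3. Monotone measures and the flooding number

An edge is a **cut edge** if its endpoints have different labels, and is **internal** otherwise. The endpoints of a cut edge are **foreign neighbors** of each other. The **clusters** are the connected components that remain when all cut edges are removed, and $k\ge2$ is their number.

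The *inner border* of a cluster $C$ consists of its vertices that have a foreign neighbor. Its *outer border* consists of those foreign neighbors. The merging degree $\delta$ is the sum, over all clusters, of the size of the smaller border [3].

The **cover number** $\tau$ is the least number of vertices that meet all cut edges. The cut edges form a bipartite graph, so by König's theorem $\tau$ is also the size of a largest matching of cut edges.

A **variant** of $G$ is a labeled graph obtained from $G$ by finitely many of the following operations:

- (a) delete a cut edge, provided the graph stays connected;
- (b) subdivide an internal edge, giving the new vertex the label of the endpoints;
- (c) attach a leaf to a vertex, giving the leaf the label of that vertex.

A *measure* assigns a value in $[0,\infty]$ to each labeled graph, up to isomorphism. It is **monotone** if none of the three operations can increase it. The merging degree, the cutsize, the number of border vertices, $k$ and $\tau$ are all monotone. A measure $\mu$ is **attainable** if some algorithm has $\mathbb E\,m\le\mu(G)$ for every $G$, every start vertex and every adversary.

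For an algorithm $A$, let $\mu_A(G)$ be the supremum of its expected number of mistakes over all variants of $G$, start vertices and adversaries. Define
$$M(G)=\inf_A\mu_A(G).$$
Each $\mu_A$ is monotone and attainable. If $A$ attains a monotone measure $\mu$, then $\mu_A\le\mu$. Hence $M$ is the pointwise infimum of all attainable monotone measures, and is itself monotone.

We now define the quantity that will approximate $M$. A sequence $S$ of distinct vertices is a **flooding sequence** of $G$ if:

1. every cut edge has an endpoint in $S$;
2. every component $K$ of $G-S$ has the label of its **source**, the first vertex of $S$ adjacent to $K$.

By the first condition, each such $K$ is uniformly labeled. The second says that we recover the labeling if the vertices of $S$, in turn, spread their labels through the part of $G-S$ that is still unlabeled.

Let $\sigma(G)$ be the length of a shortest flooding sequence. For a spanning tree $T$, let $G_T$ be the variant obtained by deleting the cut edges that are not in $T$. The **flooding number** is
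$$f(G)=\max_T\sigma(G_T).$$

**Fact 1.** *The flooding number is monotone, and $\tau\le f\le\delta+k\le2\delta$.*

PROOF. The graphs $G_T$ are exactly the connected spanning subgraphs formed by all internal edges and an acyclic set of cut edges. Operation (a) can only shrink this family. Operations (b) and (c) apply to each member, and they preserve its flooding sequences. Indeed, either the new vertex joins a component without changing that component's neighbors in $S$, or it forms a component whose neighbors all have its label. So $f$ is monotone.

A largest matching of cut edges extends to a spanning tree, which gives $f\ge\tau$. Every cluster has nonempty borders, so $k\le\delta$.

Since $\delta$ and $k$ are monotone, it remains to prove $\sigma\le\delta+k$. Call a cluster *early* if its outer border is no larger than its inner border, and *late* otherwise. Order the clusters with the early ones first. Let $S$ contain the outer borders of the early clusters, the inner borders of the late clusters, and one vertex of each cluster. List $S$ cluster by cluster.

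For every cut edge, the endpoint in the later of the two clusters belongs to $S$. A component of $G-S$ therefore has no neighbor in an earlier cluster. It does have a neighbor in its own cluster, which is connected and meets $S$. Its source thus lies in its own cluster. □

## 4. Cluster-driven strategies and the Least Blamed First algorithm

CGA predicts the label of $q_t$. It selects a frontier vertex joined to $i_{t-1}$ by a visited, uniformly labeled path whenever there is one, with ties broken arbitrarily. The following example shows that this can be wasteful.

Take a positive path $a,a_1,\dots,a_r$ and a negative path $b,b_1,\dots,b_r$. Join $a$ to every $b_i$, and $b$ to every $a_i$. This graph has $n=2r+2$ vertices, all on a border, so $\delta=n$.

Start CGA at $a$, and break its ties in favor of $a$ and $b$. The adversary can present
$$b_1,\ b,\ a_1,\ b_2,\ a_2,\ \dots,\ b_r,\ a_r,$$
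and CGA errs on all of these except $b$, making $n-2$ mistakes. Yet $\tau=2$, and $(a_1,b_1,a,b)$ is a flooding sequence of every $G_T$, so $f\le4$.

All the mistakes come from selecting $a$ or $b$. This suggests keeping a record for each vertex. The **blame** of a vertex is the number of past steps in which it was selected and a mistake followed.

> **Least Blamed First (LBF).** Select a frontier vertex $q_t$ of minimum blame, breaking ties arbitrarily, and predict the label of $q_t$.

By Theorem 1 below, LBF makes at most $22$ mistakes on the example, for every $r$.

## 5. Analysis

We first bound the mistakes of LBF. We then prove the lower bound on $M$, and finally show that the gap between the two cannot be closed.

**Theorem 1.** *On every labeled graph, for every start vertex and adversary, LBF satisfies*
$$m\le\tau(f+3\tau+1)\le5f^2 .$$

Essentially only $\tau$ vertices can collect blame, and LBF keeps their blames level. The proof shows that, once this level exceeds $\tau$, it rises only when a vertex of a flooding sequence is discovered or a vertex of the cover is used up.

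PROOF. Let $T$ be the spanning tree produced by the run, and let $X$ be a set of $\tau$ vertices meeting all cut edges of $G$. Every mistake occurs on a cut edge of $G_T$.

There is a flooding sequence $S$ of $G_T$ that contains $X$ and has $|S|\le f+\tau$. To obtain it, start from a shortest one and insert the missing vertices of $X$ one at a time. If $x$ lies in a component $K$ with source $s$, insert $x$ immediately after $s$. Each component of $K-x$ is adjacent to $x$, so its source is $s$ or $x$, and both have the label of $K$. The other components are unaffected.

Let $L$ be the largest blame that any vertex has at the moment it is selected. For $0\le r\le L$, let $t_r$ be the first step at which a vertex of blame $r$ is selected. Then $t_0<\dots<t_L$. At the beginning of step $t_r$ no blame exceeds $r$, so by the selection rule every frontier vertex has blame exactly $r$.

A vertex outside $X$ has blame at most $\tau$, because its mistakes fall on distinct vertices of $X$. Hence, for $r>\tau$, the frontier at the beginning of step $t_r$ is contained in $X$.

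We claim that, for $\tau<r<L$, during steps $t_r,\dots,t_{r+1}-1$ either a vertex of $S$ is visited or a vertex of $X$ leaves the frontier. Suppose neither happens. Let $s$ be the earliest vertex of $S$ that is in the frontier at the beginning of step $t_r$. It is still there at the beginning of step $t_{r+1}$, so its blame has increased. The corresponding mistake falls on a vertex $v\notin S$.

Let $K$ be the component of $G_T-S$ containing $v$. The vertex $s$ is adjacent to $K$ in $G_T$ and has the opposite label. So the source $s'$ of $K$ precedes $s$.

At the beginning of each of the steps $t_r$ and $t_{r+1}$, no vertex of $K$ is in the frontier. At these two moments, therefore, either $K$ is entirely unvisited, or $K$ and all its neighbors are visited. Since $v$ is visited in between, the first alternative holds at $t_r$ and the second at $t_{r+1}$. No vertex of $S$ is visited in between, so $s'$ was visited before step $t_r$. At the beginning of that step it had an unvisited neighbor in $K$, and so it was in the frontier. This contradicts the choice of $s$ and proves the claim.

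If $L>\tau$, some vertex of $S$ is visited before step $t_{\tau+1}$, and some vertex of $X$ is still in the frontier at step $t_L$. The claim gives
$$L-\tau-1\le(|S|-1)+(\tau-1).$$
Thus $L+1\le f+3\tau$, and this also holds when $L\le\tau$.

Each mistake has $q_t\in X$ or $i_t\in X$. There are at most $\tau(L+1)$ of the first kind and at most $\tau$ of the second. This proves the first inequality. The second follows from $1\le\tau\le f$. □

**Remark 1.** The guarantee of [3] can be kept, up to a constant factor, by alternating between LBF and a version of CGA, passing control after each mistake. If blame counts only the mistakes of LBF, the proof above bounds those mistakes without change.

The second rule keeps an anchor, initially $i_0$. It selects a frontier vertex joined to the anchor by a visited, uniformly labeled path, and predicts the anchor's label. After one of its mistakes, the anchor moves to $i_t$. If no such frontier vertex exists, the anchor first jumps to any frontier vertex. A jump leaves a cluster for good, so there are at most $k-1$ jumps.

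As in [3], the mistakes made from a cluster $C$ fall on distinct vertices of its outer border. Each of them also takes the anchor out of $C$, and the anchor enters $C$ only at the start, by a jump, or at a new vertex of the inner border. So this rule makes at most $\delta+k$ mistakes. The combination makes at most $2\min\{\delta+k,\ \tau(f+3\tau+1)\}+1$.

We now turn to lower bounds. These must hold for algorithms that know the underlying labeled graph and may use any prediction rule. The first tool makes the crossing of a cut edge unpredictable.

Given a labeled graph $H$ and an integer $\Lambda$, let $H^\Lambda$ be the variant obtained by subdividing each internal edge once and then attaching $\Lambda$ leaves, called *decoys*, to each original vertex. Fix an order of its vertices. The **coin adversary** answers $q_t$ as follows.

- If $q_t$ has an unvisited foreign neighbor, let $u$ be the first one. Toss a fair coin, and present $u$ on heads and the first unvisited decoy of $q_t$ on tails. If no decoy is left, present $u$ without tossing.
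- Otherwise, present the first unvisited neighbor of $q_t$.

Step $t$ is a **blind crossing** if $(q_t,i_t)$ is a cut edge and $q_t$ is the only neighbor of $i_t$ in $V_{t-1}$. Let $B$ be the number of blind crossings.

**Lemma 1.** *Against the coin adversary on $H^\Lambda$, started at an original vertex, every algorithm has $\mathbb E\,m\ge\mathbb E\,B-\eta$. Here $\eta$ depends only on $H$ and $\Lambda$, and tends to $0$ as $\Lambda\to\infty$.*

PROOF. Consider a step in which a coin is tossed and $q_t$ is the only visited neighbor of $u$. Either outcome shows the algorithm a new vertex joined to $q_t$ alone, and the two outcomes have opposite labels. Given the past, a mistake and a blind crossing therefore each have probability $1/2$.

Every blind crossing occurs in such a step, unless some vertex runs out of decoys while it still has an unvisited foreign neighbor. Give each original vertex its own sequence of coins. Running out requires one of these sequences to show $\Lambda$ tails before $|V(H)|$ heads. The probability of this does not depend on the algorithm and tends to $0$. Since $B\le|V(H)|$, the lemma follows. □

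**Theorem 2.** *Every labeled graph satisfies*
$$M\ge\max\{k-1,\ \ f-2\tau,\ \ \tau-2k+1\}.$$
*In particular, $\tau\le4M$ and $f\le9M$.*

For the second term we extract a flooding sequence from an arbitrary run of an arbitrary algorithm. For the third we hide the edges of a matching at the ends of paths of random length.

PROOF. The three bounds imply the last statement: $M\ge k-1\ge1$, so $\tau\le M+2k-1\le3M+1\le4M$, and $f\le M+2\tau\le9M$. We prove them in turn.

*First bound.* Let $H$ keep only $k-1$ cut edges, chosen to connect the clusters. Each of them is a bridge of $H^\Lambda$, so every run traverses it in a blind crossing. Lemma 1, with $\Lambda\to\infty$, gives $M\ge k-1$.

*Second bound.* Choose $H=G_T$ with $\sigma(H)=f$. Let $X$ be a set of $\tau$ vertices meeting all cut edges. Let $Y$ be the set of vertices outside $X$ that lie on at least two cut edges of $H$. The cut edges of $H$ within $X\cup Y$ form a forest with at least $2|Y|$ edges, so $|Y|\le\tau-1$.

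Consider any run on $H^\Lambda$ against the coin adversary, started at an original vertex. Set
$$S=X\cup Y\cup\{i_0\}\cup\{i_t:\text{ step }t\text{ is a blind crossing}\}.$$
This is a set of at most $2\tau+B$ original vertices, and it meets all cut edges. For $s\in S$, let $c(s)$ be the first $t$ such that $V_t$ contains $s$ and all its foreign neighbors in $H$. Order $S$ by nondecreasing $c(s)$. We show that this is a flooding sequence of $H$.

Let $K$ be a component of $H-S$. Let $K'$ consist of $K$ and the subdivision vertices adjacent to it in $H^\Lambda$. Let $i_t$ be the first vertex of $K'$ to be visited. Since $i_0\in S$, we have $t\ge1$.

Suppose that $i_t\in K$. Its neighbors of the same label are vertices of $K'$ or its own decoys, and none of these has been visited. As $i_t\notin X\cup Y$, it has at most one foreign neighbor. So step $t$ is a blind crossing, which puts $i_t$ in $S$, a contradiction.

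Hence $i_t$ subdivides an internal edge between $K$ and the vertex $q_t$. So $q_t$ belongs to $S$ and has the label of $K$. The adversary presents a subdivision vertex only when $q_t$ has no unvisited foreign neighbor, which gives $c(q_t)\le t-1$. On the other hand, every neighbor $s$ of $K$ with the opposite label has $c(s)\ge t$, because $K$ is disjoint from $V_{t-1}$. The source of $K$ therefore has the label of $K$.

It follows that $f\le2\tau+B$ in every run. Lemma 1 gives $M\ge f-2\tau$.

*Third bound.* Let $H$ keep a matching of $\tau$ cut edges, together with at most $k-1$ further cut edges that make it connected. Fix a start vertex $i_0$ of $H$. Call a matching edge *free* if neither endpoint is $i_0$ or lies on one of the further edges. At least $\tau-2k+1$ edges are free.

Subdivide each internal edge $e$ with $L_e$ new vertices, where the $L_e$ are independent and uniform in $\{1,\dots,N\}$. The adversary fixes an order of the edges of $H$, with cut edges first. It always presents the unvisited neighbor that lies along the earliest possible edge. Fix the random bits of the algorithm.

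Say that a free edge $uv$ *escapes* if the run has fewer than $\tau$ mistakes and none of them occurs while traversing $uv$. If no free edge escapes, the number of mistakes is at least the number of free edges.

Let $Z$ be the set of neighbors of $u$ and $v$, other than $u$ and $v$ themselves. These are all subdivision vertices, and one of them is visited before both $u$ and $v$. Say that $uv$ is *approached along* $e$ if the first visited vertex of $Z$ lies on the internal edge $e$.

Fix such an edge, say $e=xu$, and fix all lengths other than $L_e$. Call $L\in\{1,\dots,N\}$ *bad* if, for $L_e=L$, the edge $uv$ is approached along $e$ and escapes. We show that at most $\tau+2$ values are bad.

Let $Z'$ be the part of $Z$ that does not lie on $e$. Consider a reference run in which $e$ is replaced by the path $x,p_1,\dots,p_{N+3},u$. Stop it as soon as a vertex of $Z'\cup\{p_{N+3}\}$ is visited. By then it has visited $p_1,\dots,p_R$, in this order, for some $R\ge0$, and no other $p_i$.

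In the graph with $L_e=L$, identify the subdivision vertices of $e$ with $p_1,\dots,p_L$, and identify $u$ with $p_{L+1}$. The run on this graph agrees with the reference run until a vertex of $Z'$ is presented or $p_{L+1}$ is selected. Indeed, until then $u$ can be reached only from $p_L$ and has no other visited neighbor. Once visited, it stays in the frontier because $v$ is unvisited. There are two cases.

*Case 1: $L>R$.* A vertex of $Z'$ is visited before $p_L$. So $uv$ is not approached along $e$, and $L$ is not bad.

*Case 2: $L\le R-2$.* The algorithm selects $u$ before any vertex of $Z'$ is visited. The adversary presents $v$, whose only visited neighbor is $u$. The algorithm thus predicts for $v$ what it predicts for $p_{L+2}$ in the reference run, and these two vertices have opposite labels. If $L$ is bad, the reference run must err on $p_{L+2}$. That mistake also occurs in the run for every length $L'\le N$ with $L<L'\le R-2$. If there were $\tau+1$ bad values in this case, the run for the largest would have at least $\tau$ mistakes, a contradiction.

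Allowing also for $L\in\{R-1,R\}$, at most $\tau+2$ values are bad. Each internal edge touches at most two free edges. So the probability that some free edge escapes is at most $2|E(H)|(\tau+2)/N$. Averaging over the random bits of the algorithm and letting $N\to\infty$ gives $M\ge\tau-2k+1$. □

**Corollary 1.** *Every labeled graph satisfies $f/9\le M\le5f^2$, and LBF makes*
$$m\le\tau M+6\tau^2\le100M^2$$
*mistakes on it. A class of labeled graphs closed under taking variants can be predicted with a bounded expected number of mistakes if and only if $f$ is bounded on it.*

PROOF. Theorem 1 and the monotonicity of $f$ give $M\le5f^2$, and Theorem 2 gives $M\ge f/9$. For the mistake bound, substitute $f\le M+2\tau$ into Theorem 1 and then use $\tau\le4M$. A uniform mistake bound on a class closed under variants bounds $M$, and hence $f$, on that class. The converse is Theorem 1. □

One might hope for a single algorithm that makes $O(M)$ mistakes, and thus for a best monotone measure. The next theorem rules this out. It shows that both forms of the bound in Corollary 1 are optimal.

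**Theorem 3.** *Let $\tau\ge2$ be even, and let $N\ge1$. There is a distribution on planar labeled graphs with cover number $\tau$, with a start vertex and an adversary for each, such that $\tau-1\le M\le N+3\tau$ on each graph and every algorithm satisfies*
$$\mathbb E\,m\ge\frac{\tau N}{2},\qquad\text{while}\qquad\mathbb E\,M\le\frac{N+1}{2}+3\tau .$$
*Consequently:*

1. *for no $\rho<\tau$ and no constant $c$ does an algorithm have $\mathbb E\,m\le\rho M+c$ on all planar labeled graphs with cover number $\tau$;*
2. *for every algorithm there is a planar labeled graph with $\tau-1\le M\le6\tau$ on which an adversary forces $\mathbb E\,m\ge M^2/24$.*

The graphs are rings of clusters in which one link is cheaper than the others. A small mark on the ring lets a competitor find that link by counting. An algorithm that does not know the offset gains nothing from the mark.

PROOF. The first consequence follows by letting $N\to\infty$. The second follows by taking $N=3\tau$, since then $\tau N/2=(6\tau)^2/24$.

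*The graphs.* Put $W=\tau N$. For $1\le j\le\tau$ and $1\le w\le N$, define $H(j,w)$ as follows. There are *hubs* $h_1,\dots,h_\tau$, with indices taken modulo $\tau$, and $h_i$ has label $(-1)^i$. *Link* $i$ is a set of vertices called *beads*. Each of them is adjacent to $h_i$ and $h_{i+1}$ and has the label of $h_{i+1}$. Link $j$ has $w$ beads, and every other link has $W$. Finally, each bead of link $\tau$ forms a triangle with two additional vertices of its own, which share its label.

This graph is planar, has $\tau$ clusters, and has cover number $\tau$. The same is true of $H(j,w)^\Lambda$. Our distribution is $H(j,w)^\Lambda$ with $(j,w)$ uniform and $\Lambda$ large. The start vertex is $h_1$, and the adversary is the coin adversary. Theorem 2 gives $M\ge\tau-1$.

*The competitor.* We show that $M(H(j,w))\le w+3\tau$. Since $M$ is monotone, this gives both upper bounds on $M$.

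In any variant of $H(j,w)$, let $D_i$ be the cluster of $h_i$. Every cut edge joins some $h_i$ to a bead in $D_{i+1}$, and each bead lies on at most one cut edge. The clusters $D_2,\dots,D_\tau$ are trees. In $D_1$, each bead lies on a cycle that avoids the hubs.

The competitor always predicts the label of $q_t$. Whenever the frontier contains a vertex of blame at most $1$, it selects such a vertex. These steps cause at most $2\tau$ mistakes with $q_t$ a hub, and at most $\tau$ mistakes with $i_t$ a hub.

At any other step, all frontier vertices have blame at least $2$, so they are hubs. Each component of the graph minus the hubs is then either unvisited, or visited together with all its neighbors. It follows that the visited part of each $D_i$ is connected, and contains $h_i$ if it is nonempty. The competitor can thus read these parts off the visited subgraph. For each frontier hub $h_i$, its past mistakes show which part belongs to $D_{i+1}$.

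Suppose that, for some frontier hub $h_i$, this part contains no frontier vertex. Then $D_{i+1}$ is entirely visited. The competitor selects $h_i$ and makes no mistake.

Otherwise the frontier is closed under $h_i\mapsto h_{i+1}$. It therefore contains all the hubs, and the competitor knows their cyclic order. Since $h_\tau$ has positive blame, a bead of $D_1$ has been visited, and with it a cycle of $D_1$. This identifies $h_1$, and hence $h_j$. The competitor selects $h_j$. These steps cause at most $w$ mistakes in total, which proves the bound $w+3\tau$.

*An arbitrary algorithm.* Let $H_*$ be the same construction with $W$ beads in every link. Order the vertices of $H_*^\Lambda$. Regard $H(j,w)^\Lambda$ as the subgraph in which link $j$ keeps only its first $w$ beads and the vertices attached to them. Run the algorithm on all these graphs with the same random bits and the same coins. Call the run on $H_*^\Lambda$ the reference run.

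Until $W$ beads have been visited in the reference run, every link has an unvisited bead. During this period, selecting $h_i$ yields either a decoy or the next bead of link $i$. In particular, the subdivided internal edge between a hub and a bead is never entered from the hub. Each of the first $W$ beads is therefore reached by a blind crossing.

List the beads in the order in which the reference run visits them, and let $\pi(j,w)$ be the position of the $w$th bead of link $j$. The run on $H(j,w)^\Lambda$ agrees with the reference run until $\min\{\pi(j,w),W\}$ beads have been visited. To see this, note that only $h_j$ and $h_{j+1}$ have different neighborhoods in the two graphs. Until that moment, each of them has an unvisited foreign neighbor in both graphs, and the first such neighbor is the same. So their frontier status and the adversary's answers coincide.

The run on $H(j,w)^\Lambda$ thus has at least $\min\{\pi(j,w),W\}$ blind crossings. The numbers $\pi(j,w)$ are $W$ distinct positive integers, and so
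$$\frac1W\sum_{j,w}\min\{\pi(j,w),W\}\ \ge\ \frac{W+1}{2}.$$
Choose $\Lambda$ so that $\eta\le1/2$ in Lemma 1 for all $W$ graphs. Taking expectations gives $\mathbb E\,m\ge W/2=\tau N/2$. □

**Remark 2.** Both ends of $f/9\le M\le5f^2$ are attained up to constant factors. Take $N=w=\tau$. The graph $H(j,\tau)$ has $f\ge\tau$ and $M\le4\tau$.

Now omit the triangles. The hubs $h_j,h_{j-1},\dots,h_{j+1}$, followed by the beads of link $j$, form a flooding sequence of every $G_T$. So $f\le2\tau$. The graphs with odd $j$ are now isomorphic, and differ only in the position of the start vertex. Among odd $j$, the $i$th smallest value of $\min\{\pi(j,\tau),W\}$ is at least $i\tau$. Averaging as above gives $M\ge\tau^2/4\ge f^2/16$.

## 6. Computational complexity

LBF ignores the edges revealed in step 3 of the protocol, although our lower bounds apply to algorithms that use them. It stores only the label and the blame of each frontier vertex.

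Group the frontier vertices into buckets by blame, and keep the nonempty buckets in a sorted doubly linked list. A new vertex enters bucket $0$, a mistake moves $q_t$ up by one, and $q_t$ is always taken from the first bucket. With a pointer from each vertex to its position, these operations and the removal of a vertex each take constant time.

Each vertex enters and leaves the frontier at most once. Hence, if changes to the frontier are reported as they occur, LBF uses $O(n)$ time and $O(n)$ words of memory on an $n$-vertex graph, regardless of the number of edges. It never computes $f$ or $\tau$.

## 7. Conclusions and open questions

For binary labels and monotone measures, we have determined how far the merging degree can be improved. The flooding number bounds every attainable measure from below, up to a constant factor. One simple algorithm comes within a square of all these measures at once, and the square is unavoidable.

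Three questions remain. First, the competitor in Theorem 3 uses a cycle inside a cluster as its mark. What is the best guarantee on planar graphs against measures that depend only on the cut edges and on the clusters of their endpoints? Second, by Remark 2 the flooding number determines $M$ only up to squaring. Is there a combinatorial quantity that determines it up to a constant factor? Finally, [3] also treats real labels, where every edge may carry some loss. We do not know the right analogue of a flooding sequence in that setting.
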